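# Vanishing Noise, Euler Multipliers, and Price Volatility without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

When binding constraints make the value function of a concave dynamic problem non-differentiable, the Euler equations can have many consistent multipliers. We show that small shocks select one. If independent shocks to the stocks vanish, and their rescaled distribution converges to one with a density, then the multipliers converge to a unique limit. This limit depends on the vanished shocks unless the noiseless multipliers are unique even when sunspots are allowed. If the limiting noise has full support, the limit spans, after almost every history, the largest range that any consistent multipliers can have.

At a steady state with independent binding constraints and positive multipliers, we give a rank condition that is necessary and sufficient for differentiability. It fails on an open set of smooth economies in which two further things happen. Along noiseless paths that start near the steady state but not at it, prices are not a function of any finite number of lagged stocks. Arbitrarily small shocks keep prices, in the long run, at a mean-square distance from the steady state that is bounded away from zero. The selection theorem also applies to convex recursive contracts, where it picks out a single optimal contract.

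## 1 Introduction

The multipliers in the Euler equations of a concave dynamic problem are its prices. In a growth model they value the capital goods. In the saddle-point formulation of a recursive contract they are the promised utilities. If the value function is differentiable, the envelope theorem determines them from the current state.

Marimon and Werner (2015, 2021) showed what is lost without differentiability. The Bellman equation then offers a set of multipliers at a given state, and choices made separately at each date may violate the Euler equations. Their envelope selection condition makes the choices consistent. It leaves open which consistent multipliers should be taken as the prediction of the model, and whether the difficulty survives small changes in the model.

A natural way to answer both questions is to add a little noise. If the stocks receive shocks with a density, the state almost never lands on a kink. The multipliers are then unique and recursive, and no selection is needed. One might expect them to approach the familiar deterministic multipliers as the noise is removed. We find that they do converge, but that whenever there is anything to select, the limit is a sunspot solution of the Euler equations.

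Our analysis has three parts. First, we prove *a selection theorem* (Sections 2 and 3). It requires concavity, bounded returns, feasibility in a neighbourhood of the attainable stocks, and a density for the rescaled limit of the noise. The multipliers converge in mean square to the unique consistent process that has the most negative discounted covariance with the noise (Theorem 1). Either the noiseless multipliers are unique, sunspots included, or the limit is random and noise has a first-order welfare cost. If the limiting noise has full support, the conditional range of the limit is the largest possible (Theorem 2). This covers the average of many small independent shocks, so the law of large numbers can hold for quantities and fail for prices.

Second, we study *steady states* with independent binding constraints and positive multipliers (Sections 4 and 5). Theorem 3 gives an exact test for differentiability. Theorem 4 gives lower bounds, uniform in the initial state, on long-run deviations from a steady state that fails the test. Theorem 5 identifies an open set of smooth economies in which noiseless prices admit no recursive representation in current and lagged stocks. A classical two-sector growth model belongs to this set for a range of parameters. In that model vanishing Gaussian shocks move the rental of a machine between zero and more than twice its steady-state value.

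Finally, we apply the selection theorem to *recursive contracts* (Section 6). Vanishing shocks to the Pareto weights select one optimal contract in a convex partnership problem. If the optimal contract is not unique, the selected one is a lottery.

The closest earlier work is that of Mandler (1995, 2013). He showed that investment can systematically place an economy where later prices are indeterminate, and that small changes in supplies then have large effects on prices. That mechanism is his. We add the existence, uniqueness and range of the limiting price process in a general infinite-horizon problem, and the steady-state results, in which the kink can be created by the infinite horizon alone.

Klatt, Munk and Zemel (2022) obtain limit laws for solutions of randomly perturbed static linear programs. Selection by small shocks goes back to Harsanyi (1973). Our uniqueness proof adapts the monotonicity argument of optimal transport (Brenier (1991)) to adapted processes. Non-vanishing aggregate effects of independent shocks arise through non-convexities in Bak et al. (1993) and through large firms in Gabaix (2011). Neither is present here.

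Benveniste and Scheinkman (1979) prove differentiability for interior solutions. Rincón-Zapatero and Santos (2009) allow binding constraints, under a constraint qualification and an asymptotic condition that excludes bubbles in shadow prices. Theorem 3 sharpens their conditions, at a steady state, into an equivalence. Its form is that of the tests of Hautus (1969) and Blanchard and Kahn (1980). The failures of recursive equilibrium in Kubler and Schmedders (2002) and Santos (2002) involve incomplete markets or distortions, whereas ours occurs at an optimum.

For contracts, Cole and Kubler (2012), Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) use lotteries to implement optimal contracts. We determine which lottery small shocks produce. All proofs are in the Appendix.

## 2 Dynamic Optimization and Supporting Prices

Let $z_t$ be a Markov chain on a finite set, with $z_0$ given, and let $z^t=(z_0,\dots,z_t)$. We consider only histories of positive probability. The problem is

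$$\max\; E\sum_{t=0}^\infty\beta^tG(x_t,y_t,z_t)\qquad\text{s.t. } x_t=y_{t-1}+e_t,\quad y_{-1}=\bar x. \tag{1}$$

Here $y_t\in\mathbb R^n$ is the vector of planned stocks, $e_t$ is a shock, and $\beta\in(0,1)$. Constraints are included in $G$, which equals $-\infty$ where they fail. We impose the following conditions.

**A1.** $X$ and $Y$ are compact and convex, $\bar x\in Y$, and $Y+B\subset\operatorname{int}X$ for a closed ball $B$ around zero. Each $G(\cdot,\cdot,z)$ is concave and upper semicontinuous, equals $-\infty$ outside $X\times Y$, and is bounded where it is finite. For every $x\in X$ and $z$ there is $y$ with $G(x,y,z)$ finite. The shocks take values in $B$.

**A2.** The seeds $\theta_t=(\xi_t,\eta_t)$, $t\ge0$, are i.i.d. and independent of the chain. The vector $\xi_t\in\mathbb R^n$ has a density, mean zero and finite variance. The variable $\eta_t$ is uniform on $[0,1]$ and independent of $\xi_t$. At noise level $\varepsilon>0$ the shock is $e_t=e^\varepsilon(\theta_t)$. It has mean zero, and $E|e_t/\varepsilon-\xi_t|^2\to0$ as $\varepsilon\to0$.

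The simplest case is $e_t=\varepsilon\xi_t$ with $\xi_t$ bounded. A2 also allows unbounded $\xi_t$, and shocks $e_t$ without a density.

All processes are adapted to the filtration $\mathcal F_t$ generated by $(z_s,\theta_s)_{s\le t}$, and are identified if they agree almost surely. For $\varepsilon=0$ we set $e_t=0$, so that the seeds are sunspots. A process is *fundamental* if its date-$t$ value depends on $z^t$ alone.

The value function $V_\varepsilon$ is the unique bounded solution on $X$ of the Bellman equation

$$V_\varepsilon(x,z)=\max_y\big\{G(x,y,z)+\beta E[V_\varepsilon(y+e,z')\mid z]\big\}. \tag{2}$$

It is concave in $x$, and (2) has a measurable optimal policy. We write $V$ for $V_0$ and $\partial$ for the superdifferential. The functions $V_\varepsilon$ are uniformly bounded, so their supergradients at points of $Y+B$ are bounded by a constant $C$ independent of $\varepsilon$.

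A *price system* is a bounded adapted process $p=(p_t)$. We always write

$$q_t=\beta E_tp_{t+1}. \tag{3}$$

The system *supports* a plan if, almost surely and for every $t$, the pair $(x_t,y_t)$ attains the maximum in

$$\pi(p_t,q_t,z_t)=\max_{x,y}\{G(x,y,z_t)-p_t\cdot x+q_t\cdot y\}. \tag{4}$$

Suppose that $G$ is a smooth function $F$ subject to smooth constraints $h\ge0$, and that a constraint qualification holds. Then (4) says that there are complementary multipliers $\lambda_t\ge0$ with

$$p_t=D_xF+\lambda_tD_xh,\qquad D_yF+\lambda_tD_yh+\beta E_tp_{t+1}=0.$$

These are the Euler equations, with multipliers that are consistent in the sense of Marimon and Werner.

Define

$$J(p)=\bar x\cdot Ep_0+E\sum_{t=0}^\infty\beta^t\pi(p_t,q_t,z_t),$$

and consider the dual problem

$$\min\Big\{J(p)+E\sum_{t=0}^\infty\beta^tp_t\cdot e_t\;:\;p\text{ adapted},\ |p_t|\le C\Big\}. \tag{5}$$

The next result collects standard duality facts (Weitzman (1973)) and the envelope selection of Marimon and Werner in the form we need.

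**Proposition 1:** Suppose that A1 and A2 hold.

(i) For every $\varepsilon\ge0$, problems (1) and (5) have solutions and the same value. A price system solves (5) if and only if it supports some feasible plan. It then supports every optimal plan, and $p_t\in\partial V_\varepsilon(x_t,z_t)$ almost surely.

(ii) Let $\varepsilon=0$ and fix a fundamental optimal plan. Every vector in $\partial V(x_t,z_t)$ is the first term of a fundamental price system that supports the continuation of the plan from $z^t$.

If $e_t$ has a density, so does $x_t$. Then $p_t=D_xV_\varepsilon(x_t,z_t)$ almost surely, and prices are unique and recursive. Our question is what becomes of them as $\varepsilon\to0$.

## 3 The Selection Theorem

The theorems of this section concern problem (5) alone. They use only A2 and the following condition, which is implied by A1 and will also cover contracts.

**A3.** Each $\pi(\cdot,\cdot,z)$ is a convex, lower semicontinuous function from $\mathbb R^{2n}$ to $\mathbb R\cup\{+\infty\}$, and $J(p)$ is finite for some adapted $p$ with $|p_t|\le C$.

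Problem (5) then has solutions, by weak compactness and lower semicontinuity. Let $\mathcal P$ be the set of solutions for $\varepsilon=0$, including those that depend on sunspots. Let

$$L(p)=E\sum_{t=0}^\infty\beta^tp_t\cdot\xi_t .$$

**Theorem 1:** Suppose that A2 and A3 hold. Then $L$ has a unique minimizer $p^0$ on $\mathcal P$, and $p^0_t$ is a function of $(z_s,\xi_s)_{s\le t}$. If $p^\varepsilon$ is any solution of (5) at noise level $\varepsilon$, then

$$\lim_{\varepsilon\to0}E|p^\varepsilon_t-p^0_t|^2=0\quad\text{for every }t.$$

The value of (5) is $\min J+\varepsilon L(p^0)+o(\varepsilon)$.

The last statement is an envelope formula: the directional derivative is a minimum over multipliers. The substance of the theorem is that the minimizer is unique, although $L$ is linear and no strict convexity is assumed. If there were two minimizers, one could mix them and then reassign their continuations across realizations of the current shock so as to lower $L$.

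Let $\Phi(z^t)$ be the smallest closed convex set that contains $p_t$, almost surely on the history $z^t$, for every $p\in\mathcal P$.

**Theorem 2:** Suppose that A2 and A3 hold.

(i) If $\mathcal P$ is a singleton, then $p^0$ is fundamental and $L(p^0)=0$. Otherwise $p^0$ is not fundamental and $L(p^0)<0$.

(ii) If the support of $\xi_t$ is $\mathbb R^n$, then for every $t$, almost surely, the convex hull of the support of $p^0_t$ conditional on $(\mathcal F_{t-1},z_t)$ equals $\Phi(z^t)$.

Thus a fundamental solution of the Euler equations is the limit only when it is the sole solution. The distribution of $p^0$ may depend on that of $\xi_t$. Under full support its range does not, and no past history narrows that range.

**Corollary 1:** Suppose that A1 and A2 hold.

(i) Supporting prices converge to $p^0$, and the welfare loss from noise is $\varepsilon|L(p^0)|+o(\varepsilon)$.

(ii) If the noiseless problem has a unique optimal plan, sunspots allowed, then optimal quantities converge to it in mean square at every date.

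(iii) Fix a fundamental optimal plan for $\varepsilon=0$. If some fundamental supporting system has $p_t$ in the relative interior of $\partial V(x_t,z_t)$ at $z^t$, then $\Phi(z^t)=\partial V(x_t,z_t)$.

Suppose that (iii) applies and the noise has full support. Then prices come arbitrarily close to every extreme point of the superdifferential with positive probability. This includes multipliers that no fundamental solution of the Euler equations could use. In the limit, consistency restricts only the conditional mean.

**Corollary 2:** Suppose that A1 holds. Let the shocks $e_t$ be independent over time and of the chain, each the average of $N$ independent copies of a vector with values in $B$, mean zero and non-singular covariance $\Sigma$. As $N\to\infty$, any supporting price systems converge in distribution to the process $p^0$ associated with $\xi_t\sim\mathcal N(0,\Sigma)$. Theorem 2(ii) applies to this limit.

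## 4 Differentiability and Prices at a Steady State

We now drop $z_t$ and allow static controls $c\in\mathbb R^m$. On $X\times Y$ let

$$G(x,y)=\max_c\{F(x,y,c):h(x,y,c)\ge0\},$$

where $F$ and the components of $h$ are concave and continuously differentiable. Below, derivatives are evaluated at a point $(x^*,x^*,c^*)$, and $Dh$ refers only to the $k$ constraints that bind there. Prices and multipliers are row vectors.

**A4.** The point $(x^*,x^*,c^*)$ is feasible and $x^*\in\operatorname{int}Y$. The matrix $[D_xh,\,D_yh,\,D_ch]$ has rank $k$. There is $\lambda^*\gg0$ such that, with $p^*=D_xF+\lambda^*D_xh$,

$$D_yF+\lambda^*D_yh+\beta p^*=0,\qquad D_cF+\lambda^*D_ch=0 .$$

The constant price $p^*$ then supports the constant path at $x^*$. For complex $\rho$ define the $k\times(n+m)$ matrix

$$M(\rho)=[\,D_yh+\beta\rho D_xh,\;\;D_ch\,].$$

**Theorem 3:** Suppose that A1 and A4 hold. Then $p^*$ lies in the relative interior of $\partial V(x^*)$. The function $V$ is differentiable at $x^*$ if and only if $M(\rho)$ has rank $k$ for every $\rho$ with $|\rho|\le1$.

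Full rank at $\rho=0$ is the usual constraint qualification. It fails at a static bottleneck, as when two machines are used in fixed proportions. A loss of rank at $\rho\neq0$ is a dynamic bottleneck: keeping the constraints binding would make some disturbance grow by the factor $1/|\beta\rho|$ each period.

Suppose that the test fails, $\bar x=x^*$, and the noise has full support. By Theorem 2 and Corollary 1(iii), limit prices span all of $\partial V(x^*)$ at every date. That statement lets $\varepsilon\to0$ at a fixed date. The next theorem takes the long run first. Let

$$s_p(T)^2=\frac1T\sum_{t<T}E|p_t-p^*|^2,\qquad s_x(T)^2=\frac1T\sum_{t<T}E|x_t-x^*|^2 .$$

**Theorem 4:** Suppose that A1, A2 and A4 hold and that $V$ is not differentiable at $x^*$. There are $\kappa>0$ and $\varepsilon_0>0$ such that the following hold for every $\varepsilon\in(0,\varepsilon_0)$, every $\bar x\in Y$, and every optimal plan with supporting prices.

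(i) $\liminf_{T}\,s_p(T)\,(s_x(T)+\varepsilon)\ge\kappa\varepsilon$.

(ii) If $\partial V(x^*)$ has non-empty interior, then $\liminf_{T}s_p(T)\ge\kappa$.

A linear approximation would make both $s_p$ and $s_x$ of order $\varepsilon$. Part (i) rules this out at every such kink: if quantities deviate by $O(\varepsilon)$, then price deviations do not vanish. We prove the unconditional bound (ii) only for a superdifferential of full dimension. The next theorem shows that this case is robust.

**Theorem 5:** Suppose that A1 and A4 hold, that $k=n+m$, and that $\det M(\rho)$ is a polynomial of degree $n$ whose roots satisfy $0<|\rho|<1$. Let $\varepsilon=0$, and consider deterministic paths and prices.

(i) The set $\partial V(x^*)$ has non-empty interior.

(ii) From every $\bar x\neq x^*$ close enough to $x^*$, every optimal path reaches $x^*$ in finite time and stays there, while every supporting price sequence takes infinitely many values thereafter. Hence prices are not a time-invariant function of the current stock and finitely many lags.

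(iii) The hypotheses remain true, at a nearby steady state, after any sufficiently small $C^1$ perturbation of $F$ and $h$ that preserves concavity and A1.

Marimon and Werner observed that the state of the Euler equations must include the multipliers. Theorem 5 shows that this need is robust and that no finite number of lagged stocks can replace them.

## 5 Example: A Two-Sector Growth Model

In the Robinson–Solow–Srinivasan model, a unit of consumption requires one machine and one worker. Building a machine requires $a>0$ workers. The labour force is one, and machines depreciate at rate $d\in(0,1)$. The return is $u(c)$, with $u$ concave and continuously differentiable and $u'>0$. The constraints are

$$c\le x,\qquad c+a\big(y-(1-d)x\big)\le1,\qquad c\ge0,\qquad y\ge(1-d)x .$$

The first two bind at $x^*=c^*=1/(1+ad)$. A1 holds if $Y\subset(0,\infty)$ is a compact interval around $x^*$ and $X$ is slightly larger.

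Normalize $u'(c^*)=1$ and put $\sigma=1/a-(1-d)$. The multipliers of the binding constraints are the rental $r_t$ and the wage $w_t$. Along the constant path they satisfy

$$r_t+w_t=1,\qquad q_t=aw_t,\qquad p_t=r_t+(1-d)q_t .$$

The Euler equation (3) becomes

$$r_t-r^*=-\beta\sigma\,(E_tr_{t+1}-r^*),\qquad r^*=\frac{1-\beta(1-d)}{1+\beta\sigma}\in(0,1).$$

Thus A4 holds, and $\det M(\rho)=-a(1+\beta\sigma\rho)$. The usual constraint qualification holds for all parameter values. Yet $V$ is differentiable at $x^*$ if and only if $\beta\sigma<1$. The same threshold appears in the analysis of the optimal policy by Khan and Mitra (2007).

If $\beta\sigma<1$, prices in the economy started at $x^*$ converge to their steady-state values as the noise vanishes.

If $\beta\sigma>1$, Theorems 4 and 5 apply. The deterministic solutions of the Euler equation that stay in $[0,1]$ are those with

$$0\le r_0\le(1+\beta\sigma)r^* .$$

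Indeed, the upper bound is equivalent to $r_1\ge0$, and the interval is invariant. This interval corresponds to $\partial V(x^*)$. The constant path is the only optimal one from $x^*$, as the proof of Theorem 5 shows.

Now start at $x^*$, and let the shock to the stock be an average of $N$ independent breakdown shocks as in Corollary 2. As $N\to\infty$ the stock converges to $x^*$ at every date. The limiting rental is random, and after almost every history its support contains both $0$ and $(1+\beta\sigma)r^*>2r^*$.

## 6 Recursive Contracts

Consider a partnership of $n$ agents. The vector of utility flows $u_t$ lies in a compact convex set $U(z_t)$. The promised utilities $v_t=E_t\sum_{j\ge0}\beta^ju_{t+j}$ must satisfy the participation constraints $v_t\ge\underline v(z_t)$.

Let the Pareto weights start at $\mu$ and receive small permanent shocks. The planner maximizes

$$E\sum_{t=0}^\infty\beta^t(\mu+e_0+\dots+e_t)\cdot u_t=\mu\cdot Ev_0+E\sum_{t=0}^\infty\beta^te_t\cdot v_t .$$

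For $\varepsilon=0$ this is the partnership problem of Marcet and Marimon (2019), with public lotteries allowed.

Put $p=-v$, $\bar x=\mu$ and $C=\max|u|/(1-\beta)$. Let $\pi(p,q,z)$ equal $0$ if $q-p\in U(z)$ and $-p\ge\underline v(z)$, and $+\infty$ otherwise. The planner's problem is then (5), and A3 holds as soon as a feasible contract exists. Theorems 1 and 2 give the following result, which needs no Slater condition.

**Corollary 3:** Suppose that A2 holds and that a feasible contract exists. As $\varepsilon\to0$, the promises and utility flows of any optimal contracts converge in mean square, at every date, to those of a single optimal contract of the noiseless problem. This contract is fundamental if and only if the noiseless promises are unique, lotteries allowed. If $\xi_t$ has full support, its promises have the maximal conditional range of Theorem 2(ii).

In the example of Messner and Pavoni (2004), two agents with linear utilities share an endowment $\bar y$. The weights satisfy $\mu_1>\mu_2>0$. The outside options are $0$ and $b/(1-\beta)$, with $0<b<\bar y$. A contract is optimal if and only if it is feasible, wastes nothing, and gives agent 2 the initial value $b/(1-\beta)$.

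Fix $t\ge1$. One optimal contract pays agent 2 the amount $b$ until date $t-2$ and slightly less at $t-1$. From $t$ on it pays $\bar y$ forever with a small probability, and $b$ forever otherwise. Hence $\Phi$ is the entire Pareto frontier. Under full-support noise, the selected promise to agent 2 comes arbitrarily close to both $b/(1-\beta)$ and $\bar y/(1-\beta)$ with positive conditional probability at every date $t\ge1$.

## 7 Appendix: Proofs

We use the following standard fact several times. A probability kernel between Borel spaces can be realized as a measurable function of its argument and an independent uniform variable (Kallenberg (2002), Lemma 3.22). We write $\pi_s$ for $\pi(p_s,q_s,z_s)$.

**Proof of Proposition 1:** (i) For any feasible plan and price system,

$$G(x_s,y_s,z_s)\le\pi_s+p_s\cdot x_s-q_s\cdot y_s,\qquad q_s\cdot y_s=\beta E_s[p_{s+1}\cdot(x_{s+1}-e_{s+1})].$$

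Summing shows that the objective of (1) is at most that of (5), with equality if and only if $p$ supports the plan. Summing from date $t$, along an optimal plan started at $x$, gives

$$V_\varepsilon(x,z_t)\le p_t\cdot x+E_t\Big[\sum_{s\ge t}\beta^{s-t}\pi_s+\sum_{s>t}\beta^{s-t}p_s\cdot e_s\Big]. \tag{6}$$

By continuity, (6) holds almost surely for all $x\in\operatorname{int}X$ at once. If $p$ supports a plan, the right-hand side at $x=x_t$ is the plan's continuation value, so equality holds there. Hence $p_t\in\partial V_\varepsilon(x_t,z_t)$ and $|p_t|\le C$.

It remains to show that there is no duality gap. Consider

$$\Lambda=E\sum_t\beta^t\big[G(x_t,y_t,z_t)-p_t\cdot(x_t-y_{t-1}-e_t)\big].$$

Here $(x_t,y_t)$ ranges over adapted processes in the domain of $G$, with no law of motion imposed, and $p$ ranges over adapted processes with $|p_t|\le C$. Both sets are convex and weakly compact in the Hilbert space with squared norm $E\sum\beta^t|\cdot|^2$. The function $\Lambda$ is concave and weakly upper semicontinuous in $(x,y)$, and affine and continuous in $p$. By the minimax theorem (Sion (1958)), $\min_p\max_{x,y}\Lambda=\max_{x,y}\min_p\Lambda$.

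The left-hand side is the value of (5). For the right-hand side put $\hat x_t=y_{t-1}+e_t\in Y+B$. Then

$$\min_p\Lambda=E\sum_t\beta^t\big[G(x_t,y_t,z_t)-C|x_t-\hat x_t|\big].$$

Moreover,

$$V_\varepsilon(\hat x_t,z_t)\ge V_\varepsilon(x_t,z_t)-C|x_t-\hat x_t|\ge G(x_t,y_t,z_t)-C|x_t-\hat x_t|+\beta E_tV_\varepsilon(\hat x_{t+1},z_{t+1}).$$

Iterating shows that the right-hand side is at most the value of (1).

(ii) Let $p\in\partial V(x,z)$ and let $y$ be optimal at $(x,z)$. Then $(x,y)$ maximizes

$$G(x',y',z)+\beta E[V(y',z')\mid z]-p\cdot x'$$

over $(x',y')$. Since $y\in\operatorname{int}X$, the sum rule (Rockafellar (1970), Theorem 23.8) gives vectors $p(z')\in\partial V(y,z')$ with $(p,-\beta E[p(z')\mid z])\in\partial G(x,y,z)$. Repeat this at each successor history. $\square$

The proofs of Theorems 1 and 2 rest on one construction. Let $\nu$ be the law of a seed. Fix $t$, and write a realization as $(\omega,\theta,\omega')$. Here $\omega=(z^t,\theta_0,\dots,\theta_{t-1})$, $\theta=\theta_t$, and $\omega'$ lists all later variables. Note that $\theta$ is independent of $(\omega,\omega')$.

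**Lemma 1.** Let $p^1,p^2\in\mathcal P$ and $\gamma\in[0,1]$. For each $\omega$, measurably, take a joint law of $(\theta,i,\tilde\theta)$ with two properties:

- $\theta$ has law $\nu$.
- $i\in\{1,2\}$ and $\tilde\theta$ are independent, $\Pr(i=2)=\gamma$, and $\tilde\theta$ has law $\nu$.

Define $p_s=(1-\gamma)p^1_s+\gamma p^2_s$ for $s<t$. For $s\ge t$ define $p_s(\omega,\theta,\omega')$ as the mean of $p^i_s(\omega,\tilde\theta,\omega')$ under the conditional law of $(i,\tilde\theta)$ given $\theta$. Then $p\in\mathcal P$, and for $s\neq t$,

$$Ep_s\cdot\xi_s=(1-\gamma)Ep^1_s\cdot\xi_s+\gamma Ep^2_s\cdot\xi_s .$$

**Proof:** The process $p$ is adapted and bounded by $C$. The conditional law of $(i,\tilde\theta)$ does not depend on $\omega'$. Hence, for $s\ge t$, $q_s$ is the same average of the $q^i_s$ as $p_s$ is of the $p^i_s$.

Integrating over $\theta$ restores the law of $(i,\tilde\theta)$. This has three consequences. For $s<t$ we have $q_s=(1-\gamma)q^1_s+\gamma q^2_s$. The mean $Ep_0$ is the corresponding combination of the means. The stated identity holds.

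Jensen's inequality for $\pi$, followed by integration over $\theta$, gives $J(p)\le(1-\gamma)J(p^1)+\gamma J(p^2)$. Thus $p\in\mathcal P$. $\square$

**Proof of Theorem 1:**

*Step 1. Uniqueness.* Let $p^1$ and $p^2$ minimize $L$ on $\mathcal P$, and fix $t$. For seeds $\theta^j=(\xi^j,\eta^j)$, $j=1,2$, put

$$\Delta=(\xi^1-\xi^2)\cdot\big(p^1_t(\omega,\theta^1)-p^2_t(\omega,\theta^2)\big).$$

Draw $\theta^1$ and $\theta^2$ independently from $\nu$, and draw $i$ by a fair coin. Set $\tilde\theta=\theta^i$. Set $\theta=\theta^i$ if $\Delta\le0$, and $\theta=\theta^{3-i}$ if $\Delta>0$. Given the pair of seeds, $\theta$ is equally likely to be either one, so $\theta$ has law $\nu$.

Lemma 1 with $\gamma=1/2$ yields $p\in\mathcal P$ with

$$L(p)=\tfrac12L(p^1)+\tfrac12L(p^2)-\tfrac12\beta^tE\max\{\Delta,0\}.$$

Therefore, for almost every $\omega$, we have $\Delta\le0$ for almost every $(\theta^1,\theta^2)$.

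Fix such an $\omega$, and suppose that $p^1_t(\omega,\cdot)\neq p^2_t(\omega,\cdot)$ on a set of positive measure. Then there are vectors $a^1,a^2$, a number $r<|a^1-a^2|/2$, and a set $H$ with $\nu(H)>0$, such that $|p^j_t-a^j|\le r$ on $H$ for $j=1,2$.

Under $\nu$ restricted to $H$, the vector $\xi$ has a density $f$ with positive integral. On $H\times H$, the difference $\xi^1-\xi^2$ has density $w\mapsto\int f(\xi+w)f(\xi)\,d\xi$. This function is positive near zero: replacing $f$ by $\min\{f,1\}$ gives a continuous minorant that is positive at zero.

So $\xi^1-\xi^2$ lies, with positive probability, in the non-empty open cone $\{w:w\cdot(a^1-a^2)>2r|w|\}$. There $\Delta>0$, a contradiction. Hence $p^1=p^2$.

*Step 2. Measurability.* If $p$ is a minimizer, let $\bar p_t=E[p_t\mid(z_s,\xi_s)_{s\le t}]$. Then $\bar q_t$ is the same conditional expectation of $q_t$. By Jensen's inequality $\bar p\in\mathcal P$, and $L(\bar p)=L(p)$. By Step 1, $p=\bar p$.

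*Step 3. Existence and convergence.* Let $L_\varepsilon(p)=E\sum\beta^tp_t\cdot e_t/\varepsilon$. By A2, $L_\varepsilon\to L$ uniformly on processes bounded by $C$. For every $p\in\mathcal P$,

$$J(p^\varepsilon)+\varepsilon L_\varepsilon(p^\varepsilon)\le J(p)+\varepsilon L_\varepsilon(p),\qquad J(p)\le J(p^\varepsilon). \tag{7}$$

Hence $J(p^\varepsilon)\to\min J$ and $\limsup L(p^\varepsilon)\le\inf_{\mathcal P}L$.

The laws of $(z_t,\xi_t,p^\varepsilon_t,q^\varepsilon_t)_{t\ge0}$ are tight in the product topology. Let $Q$ be a limit point as $\varepsilon\to0$, and let $\mathcal G_t$ be the filtration of the coordinates. Two properties pass to the limit, because both can be tested against bounded continuous functions of the past:

- Given $\mathcal G_t$, the pair $(z_{t+1},\xi_{t+1})$ has its original transition law.
- $q_t=\beta E[p_{t+1}\mid\mathcal G_t]$.

On the original space, use $\eta_t$ to draw $(p_t,q_t)$ from its $Q$-conditional law given the past coordinates and $(z_t,\xi_t)$. By the first property, the resulting adapted process has law $Q$. By the second, it satisfies (3).

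The function $\pi$ is lower semicontinuous, and it is bounded below on bounded sets. Thus $J(p)\le\min J$, so $p\in\mathcal P$. Uniform integrability gives $L(p)\le\inf_{\mathcal P}L$. So a minimizer $p^0$ exists, and by Step 1 every limit point $Q$ is the law of $(z,\xi,p^0,q^0)$.

By Step 2, $p^0_t$ can be approximated in $L^1$ by bounded continuous functions $\varphi$ of $(z_s,\xi_s)_{s\le t}$. Convergence in law gives $E|p^\varepsilon_t-\varphi|\to E|p^0_t-\varphi|$. Consequently

$$\limsup_{\varepsilon\to0}E|p^\varepsilon_t-p^0_t|\le2E|p^0_t-\varphi|,$$

which is arbitrarily small. Prices are bounded, so they converge in mean square.

Finally, (7) places the value of (5) between $\min J+\varepsilon L_\varepsilon(p^\varepsilon)$ and $\min J+\varepsilon L_\varepsilon(p^0)$. This proves the expansion. $\square$

**Proof of Theorem 2:** For $p\in\mathcal P$, let $p^\eta$ be obtained by replacing each seed $\theta_s$ with a copy generated from $\eta_s$ alone. Then $p^\eta\in\mathcal P$, the pairs $(z,p^\eta)$ and $(z,p)$ have the same law, and $L(p^\eta)=0$.

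(i) It follows that $L(p^0)\le0$. Suppose that $L(p^0)=0$. Uniqueness gives $p^\eta=p^0$ for every $p\in\mathcal P$. Then $p^0$ is a function of $(z,\eta)$ and also of $(z,\xi)$, so it is fundamental. Since $(z,p)$ has the law of $(z,p^0)$, we get $p=p^0$. Thus $\mathcal P$ is a singleton.

Conversely, if $\mathcal P$ is a singleton, then $p^0=(p^0)^\eta$ and $L(p^0)=0$. Every fundamental process has $L=0$, which completes the proof of (i).

(ii) The conditional support lies in $\Phi(z^t)$. Suppose that, with positive probability, its convex hull is smaller. By separation, using countably many directions, there are a history $z^t$, a vector $\ell$, numbers $a$ and $\delta>0$, and an event $H$ of positive probability within $z^t$, such that

$$\ell\cdot p^0_t\ge a+\delta\ \text{ almost surely on }H,\qquad \min_{p\in\Phi(z^t)}\ell\cdot p<a .$$

By Theorem 1, $H$ can be taken to depend only on $z^t$ and $\xi_0,\dots,\xi_{t-1}$.

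Some $p^2\in\mathcal P$ satisfies $\ell\cdot p^2_t\le a$ with positive probability on $z^t$. We may assume that $p^2$ depends only on $(z,\eta)$. Let $S(\omega)=\{\theta:\ell\cdot p^2_t(\omega,\theta)\le a\}$. Given $z^t$, the set $S(\omega)$ is independent of $H$. Hence, for some $\chi>0$, the event $H'=H\cap\{\nu(S(\omega))\ge\chi\}$ has positive probability.

For $R>0$ put

$$A=\{\theta:|\xi-R\ell|\le1\},\qquad\alpha=\nu(A),\qquad\gamma=\alpha/\chi .$$

Full support gives $\alpha>0$, and $\gamma<1$ for large $R$. Apply Lemma 1 with $p^1=p^0$ and the following joint law.

For $\omega\notin H'$, let $\tilde\theta=\theta$, with $i$ independent of $\theta$. For $\omega\in H'$:

- If $\theta\in A$, set $i=2$ and draw $\tilde\theta$ from $\nu(\cdot\mid S(\omega))$.
- If $\theta\notin A$, set $(i,\tilde\theta)=(1,\theta)$ with probability $1-\gamma$.
- In the remaining case, draw $(i,\tilde\theta)$ from the normalized residual of the required law.

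The residual is a non-negative measure because $\alpha/\nu(S(\omega))\le\gamma$. Its mass is $\gamma(1-\alpha)$, as needed.

Let $p\in\mathcal P$ be the resulting process. Outside $H'\cap\{\theta\in A\}$ we have $|p_t-p^0_t|\le2C\gamma$. On that event, $\xi_t\cdot(p_t-p^0_t)\le2C-R\delta$. By Lemma 1, dates other than $t$ change $L$ by $O(\gamma)$. Therefore

$$L(p)-L(p^0)\le\gamma\big[K-\beta^t\Pr(H')\,\chi\,(R\delta-2C)\big],$$

with $K$ independent of $R$. For large $R$ this is negative, a contradiction. $\square$

**Proof of Corollary 1:** Part (i) follows from Proposition 1 and Theorem 1.

For (ii), apply the argument of Step 3 to the optimal plans. Every limit law is realized by an adapted plan with $x_t=y_{t-1}$. By (i) and upper semicontinuity of $G$, its value is at least $V(\bar x,z_0)$. It is therefore the unique optimal plan, which is fundamental. Convergence in mean square follows as in Step 3.

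For (iii), Proposition 1(i) gives $\Phi(z^t)\subset\partial V(x_t,z_t)$. Let $p'\in\partial V(x_t,z_t)$. The given price at $z^t$ can be written as $\chi p'+(1-\chi)p''$, with $\chi\in(0,1)$ and $p''\in\partial V(x_t,z_t)$. At $z^t$, use $\eta_t$ to choose $p'$ or $p''$ with these probabilities, and continue as in Proposition 1(ii). This leaves $q_{t-1}$ unchanged, so the new system supports the plan. Thus $p'\in\Phi(z^t)$. $\square$

**Proof of Corollary 2:** Let $\varepsilon=N^{-1/2}$. The vector $e_t/\varepsilon$ converges in law to $\mathcal N(0,\Sigma)$ and has covariance $\Sigma$. It can therefore be coupled with a Gaussian $\xi_t$ so that the difference tends to zero in mean square. The $N$ underlying shocks can then be realized as functions of $(\xi_t,\eta_t)$, so A2 holds. The additional information in the seeds is independent of future shocks, and so supporting systems remain supporting. Apply Theorems 1 and 2. $\square$

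**Proof of Theorem 3:** By A4 and the Kuhn–Tucker theorem, $(p,-q)\in\partial G(x^*,x^*)$ if and only if

$$p=p^*+\delta D_xh,\qquad q=\beta p^*-\delta D_yh,\qquad\delta D_ch=0$$

for some $\delta\ge-\lambda^*$. The rank condition in A4 makes $\delta$ an affine function of $(p,q)$.

By Proposition 1, $\partial V(x^*)$ is therefore the set of vectors $p^*+\delta_0D_xh$, where $(\delta_t)$ is a bounded sequence satisfying $\delta_t\ge-\lambda^*$ and

$$\delta_tD_yh+\beta\delta_{t+1}D_xh=0,\qquad\delta_tD_ch=0 . \tag{8}$$

Since $\lambda^*\gg0$, small multiples of either sign of any bounded solution of (8) satisfy the inequality. Every segment from a point of $\partial V(x^*)$ to $p^*$ thus extends beyond $p^*$ within that set. So $p^*$ is relatively interior. Moreover, $V$ is non-differentiable at $x^*$ if and only if (8) has a bounded solution with $\delta_0D_xh\neq0$.

Suppose that $wM(\rho)=0$ for some $w\neq0$ and $|\rho|\le1$. Then $\delta_t=\rho^tw$ solves (8), where $0^0=1$. Also $wD_xh\neq0$, since otherwise $w$ would annihilate $[D_xh,D_yh,D_ch]$. The real or the imaginary part is the required solution.

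Conversely, suppose that $M(\rho)$ has rank $k$ on the closed unit disc. The greatest common divisor $g$ of its $k\times k$ minors then has no zero in the disc. By Cramer's rule and Bézout's identity, there is a polynomial matrix $\tilde M$ with $M(\rho)\tilde M(\rho)=g(\rho)I$.

Let $\mathsf S$ be the forward shift on bounded sequences. Equation (8) reads $\delta M(\mathsf S)=0$, and hence $g(\mathsf S)\delta=0$. The power series of $1/g$ converges absolutely on the closed disc, so $g(\mathsf S)$ is invertible. Thus $\delta=0$. $\square$

**Proof of Theorem 4:** By Theorem 3 there is $w\neq0$ with $p^*\pm w\in\partial V(x^*)$. Define

$$\hat p_0=p^*,\qquad\hat p_1=p^*-\big(\mathbf 1\{w\cdot\xi_1>0\}-\Pr(w\cdot\xi_1>0)\big)w .$$

Continue from each of the two values of $\hat p_1$ as in Proposition 1(ii). Since $E\hat p_1=p^*$, this system supports the constant path in the noiseless problem. We have $E\hat p_1\cdot\xi_1=-E\max\{w\cdot\xi_1,0\}<0$, and $E\hat p_s\cdot e_s=0$ for $s\ge2$.

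Applying (6) to $\hat p$ gives $\kappa_1>0$ such that, for small $\varepsilon$ and all $x\in\operatorname{int}X$,

$$V_\varepsilon(x)\le V(x^*)+p^*\cdot(x-x^*)-\kappa_1\varepsilon . \tag{9}$$

Let $p$ support an optimal plan at noise level $\varepsilon$. Apply (6) to $p$ twice: at $x^*$ in the noiseless problem, and at $x_t$ in the noisy problem, where it is an equality. This gives

$$V(x^*)\le V_\varepsilon(x_t)-p_t\cdot(x_t-x^*)-E_t\sum_{s>t}\beta^{s-t}p_s\cdot e_s .$$

Combining this with (9), and using that the shocks have mean zero, we obtain

$$\kappa_1\varepsilon\le|p_t-p^*|\,|x_t-x^*|+E_t\sum_{s>t}\beta^{s-t}|p_s-p^*|\,|e_s| . \tag{10}$$

For small $\varepsilon$ we have $E|e_s|^2\le\kappa_2^2\varepsilon^2$. Take expectations in (10), average over $t<T$, and apply the Cauchy–Schwarz inequality. Since prices are bounded,

$$\kappa_1\varepsilon\le s_p(T)s_x(T)+\frac{\beta\kappa_2}{1-\beta}\,\varepsilon\,s_p(T)+O(\varepsilon/T).$$

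This proves (i).

For (ii), Theorem 3 implies that $\partial V(x^*)$ contains a closed ball of some radius $r>0$ around $p^*$. Hence

$$V(x)\le V(x^*)+p^*\cdot(x-x^*)-r|x-x^*| .$$

The function $V$ is $C$-Lipschitz on $Y+B$, so the contraction property of (2) gives $\sup|V_\varepsilon-V|\le\kappa_3\varepsilon$. Using $p_t\in\partial V_\varepsilon(x_t)$, we find

$$r|x_t-x^*|\le2\kappa_3\varepsilon+|p_t-p^*|\,|x_t-x^*| .$$

Thus either $|p_t-p^*|>r/2$ or $|x_t-x^*|\le4\kappa_3\varepsilon/r$. In both cases (10) remains true with $|x_t-x^*|$ replaced by $\kappa_4\varepsilon$, where $\kappa_4=\max\{2\kappa_1,4\kappa_3\}/r$. Averaging as before and dividing by $\varepsilon$ proves (ii). $\square$

**Proof of Theorem 5:** (i) Since $M(0)$ is non-singular, the space $\{\delta:\delta D_ch=0\}$ has dimension $n$. Let $R_x$ and $R_y$ be the $n\times n$ matrices of $\delta\mapsto\delta D_xh$ and $\delta\mapsto\delta D_yh$ on this space. Then $\det M(\rho)$ is a non-zero multiple of $\det(R_y+\beta\rho R_x)$. Both matrices are invertible, because this polynomial has degree $n$ and does not vanish at zero.

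By (8), prices that support the constant path satisfy

$$p_{t+1}-p^*=(p_t-p^*)\Gamma,\qquad\Gamma=-\beta^{-1}R_x^{-1}R_y . \tag{11}$$

The eigenvalues of $\Gamma$ are the roots of $\det M$. So $\Gamma$ is invertible and $\Gamma^t\to0$. Every $p_0$ near $p^*$ therefore starts a supporting sequence, and $\partial V(x^*)$ contains a closed ball of radius $r>0$ around $p^*$.

(ii) Monotonicity of the superdifferential gives

$$p\in\partial V(x),\ x\neq x^*\quad\Longrightarrow\quad|p-p^*|\ge r. \tag{12}$$

The constant price $p^*$ supports every optimal path from $x^*$. By (12), the constant path is the only one.

Choose $T$ such that $|(p-p^*)\Gamma^T|<r$ for all $p\in\partial V(x^*)$. Suppose that (ii) fails along initial states $\bar x^j\to x^*$, with $\bar x^j\neq x^*$, optimal paths $x^j$ and supporting prices $p^j$. Pass to a subsequence along which paths and prices converge at every date. Since $\pi$ is continuous and $G$ is upper semicontinuous, the limit prices $p$ support the limit path. That path is therefore constant, and $p$ satisfies (11).

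For large $j$ we have $|p^j_T-p^*|<r$, so $x^j_T=x^*$ by (12). Along a further subsequence, the first date $\tau\in\{1,\dots,T\}$ at which $x^j$ equals $x^*$ does not depend on $j$. From $\tau$ on, $x^j$ is constant and $p^j$ follows (11).

If $p^j_\tau\neq p^*$, then $p^j_t-p^*$ is non-zero for all $t\ge\tau$ and tends to zero, so it takes infinitely many values. Failure of (ii) thus requires $p^j_\tau=p^*$. Then $p_\tau=p^*$, and $p_{\tau-1}=p^*$ because $\Gamma$ is invertible. But (12) gives $|p^j_{\tau-1}-p^*|\ge r$ for all $j$, a contradiction.

(iii) The system $h(x,x,c)=0$ of binding constraints has Jacobian $M(1/\beta)$, which is non-singular. After a small $C^1$ perturbation it has a nearby solution, at which the other constraints remain slack. The multiplier solves a linear system with matrix close to the non-singular $M(1)$, so it remains strictly positive. The polynomial $\det M$ has degree at most $n$ and its coefficients vary continuously. It therefore keeps $n$ roots with $0<|\rho|<1$. $\square$
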